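# Approaching the Optimum for Polynomially Growing Holding Costs: an Approximation Scheme for the Multi-Class M/M/1 Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Time-Varying Holding Cost (TVHC) problem, each job in a queue is charged at a rate that depends on its class and rises with its age. The scheduler tries to minimize the long-run average charge. The policies proposed for this problem, from the generalized $c\mu$ rule to the Whittle index of Li, Gurushankar, Harchol-Balter and Scheller-Wolf, are index policies. The true optimum, however, may depend on the age of every job present.

This paper shows that the true optimum can be approached in polynomial time. We consider the preemptive multi-class M/M/1 queue with non-decreasing holding costs that satisfy $c_i(2t)\le 2^p c_i(t)$. For every $\varepsilon>0$, we compute a policy within a factor $1+\varepsilon$ of the best of all non-anticipating policies. The number of classes, the service rates and the load $\rho<1$ are arbitrary.

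The number of real-number operations is a constant $C(\varepsilon,p)$ times a fixed polynomial in the number of classes and the logarithms of the parameters, including $1/(1-\rho)$. The constant is far too large for practical use.

## 1 Introduction

The TVHC problem goes back to Van Mieghem [15]. One server handles $k$ classes of jobs. Class $i$ jobs arrive in a Poisson stream of rate $\lambda_i$, and their sizes are $\mathrm{Exp}(\mu_i)$ and unknown to the scheduler. A class $i$ job that arrived $t$ time units ago has *age* $t$ and costs $c_i(t)$ per unit time, where $c_i$ is non-decreasing. Preemption is free. We write $\mathrm{OPT}$ for the smallest achievable time-average cost.

Li et al. [12] identify the main obstacle: the state must list the ages of all jobs, so it has no finite dimension. They end by asking for an optimal policy. This paper answers that question to any desired accuracy, for costs that grow at most polynomially.

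### 1.1 Index policies

The generalized $c\mu$ rule serves the job with the largest $\mu_ic_i(t)$. It is asymptotically optimal in the diffusion limit [15].

Anand and de Veciana [3] and Aalto [1] derive Whittle indices for the problem without arrivals. Li et al. [12] include arrivals by tracking the oldest job of each class. Their index is $\mu_i\mathbf E[c_i(t+X)]$ with $X\sim\mathrm{Exp}(\mu_i-\lambda_i)$. It does well in simulation, but they show that it is not always optimal.

Gurushankar et al. [7] prove that this index is the best non-decreasing index policy when there are two classes and one has constant cost. They leave open how far index policies are from $\mathrm{OPT}$, and note that this gap is difficult even to evaluate numerically.

### 1.2 Prior approaches to near-optimal control

General methods do not approximate $\mathrm{OPT}$ efficiently. Queueing network control is EXP-complete, and restless bandits are PSPACE-complete [13]. Discretizing the TVHC state gives a state space exponential in the number of jobs present, which grows as $\rho\to1$. Sampling-based planning [11] is exponential in the horizon, which grows as well.

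Approximation schemes are known for deterministic scheduling [2, 5], for some stochastic dynamic programs [6], and, in quasi-polynomial time, for a batch of Bernoulli jobs [10]. These concern a finite list of jobs or decisions. We know of no earlier approximation scheme for the TVHC problem.

### 1.3 Our approach and contributions

We assume that $c_i(t)>0$ for $t>0$ and that, for some integer $p\ge1$,
$$c_i(2t)\le 2^p c_i(t)\qquad\text{for all } i \text{ and } t. \tag{1}$$
This covers constants, polynomials with non-negative coefficients, and positive costs that jump by a bounded factor at a deadline. It excludes exponential costs and costs that are zero until a deadline.

Let $D\ge2$ be an upper bound on $k$, on $1/(1-\rho)$, and on all $\lambda_i,\mu_i,c_i(1)$ and their reciprocals. An *operation* is an elementary operation on real numbers, a random draw, a priority-queue update, or an evaluation of $c_i$ or its generalized inverse. The notation $\mathrm{poly}$ denotes a polynomial of absolute degree.

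**Theorem 1 (Approximation scheme).** *Consider a preemptive multi-class M/M/1 queue with $\rho<1$ and non-decreasing holding costs satisfying (1). For every $\varepsilon>0$, using $C(\varepsilon,p)\,\mathrm{poly}(k,\log D)$ operations, one can compute*

- *a number within a factor $1\pm\varepsilon$ of $\mathrm{OPT}$, and*
- *a randomized policy whose time-average cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

*Running the policy takes $C(\varepsilon,p)\,\mathrm{poly}(k,\log D)$ operations per job on average.*

For bounded costs, including pure deadline costs, we obtain an additive guarantee without (1).

**Corollary 1.** *In the same queue, let the $c_i$ be non-negative and non-decreasing with $\mu_ic_i\le G$. Let $\mathbf E[W]$ be the mean workload. Using $C(\varepsilon)\,\mathrm{poly}(k)$ operations, one can compute a policy of cost at most $\mathrm{OPT}+\varepsilon G\,\mathbf E[W]$.*

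The proof follows this road-map:
$$\text{TVHC}\ \xrightarrow{\text{Section 3}}\ \text{bounded costs}\ \xrightarrow{\text{Section 4}}\ \text{finite time windows}\ \xrightarrow{\text{Section 5}}\ \text{games of constant size}.$$

First, we cut the costs into bands and show that policies for different bands can share the server. Second, we show that each band has one dominant time scale, apart from rare visits by very large jobs. Third, we show that on this time scale a constant number of decisions suffices, however many jobs are present.

Several ingredients are borrowed. The bands use the shifting technique of Hochbaum and Maass [9]. Writing cost as an integral of work is in the spirit of [14], and Lemma 2.1 is the classical earliest-deadline-first argument. Following a simulated queue is a standard device (see, e.g., [16]), as is discrete review [8]. Our treatment of fast classes in Section 5 is a finite-time form of the state-space collapse in [15].

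## 2 Problem Setting and Basic Tools

### 2.1 Cost per unit of work

Let $m_i=1/\mu_i$, $\rho_i=\lambda_im_i$ and $g_i=\mu_ic_i$. The queue starts empty. A policy sees the whole history of arrivals, service and completions. It may randomize, idle or share the server.

Given the history, the remaining sizes of the jobs present are independent exponentials. The expected holding cost is therefore unchanged if we charge $g_i(\text{age})$ per unit of *remaining work*. We call any such rate a *density*.

For densities $f=(f_i)$, consider the expected average charge over $[0,t]$. Let $\mathrm{Cost}(\pi,f)$ be its limsup under policy $\pi$. Let $\mathrm{OPT}(f)$ be the infimum over all policies of its liminf, and put $\mathrm{OPT}=\mathrm{OPT}(g)$. The function $\mathrm{OPT}(f)$ is monotone and superadditive in $f$, and deleting classes does not increase it.

Throughout, $O(\cdot)$ hides constants that depend only on $p$. The accuracies $\varepsilon,\eta,\zeta$ are small powers of $1/2$.

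### 2.2 Mature work

Fix $e\in[0,\infty]^k$, and say that a class $i$ job *matures* at age $e_i$. Let $A_t(T)$ be the total size of the jobs that arrive in $[t-T,t]$ and mature by time $t$. Define
$$Z_t=\sup_{0\le T\le t}\big(A_t(T)-T\big),\qquad \Phi(e)=\lim_{t\to\infty}\mathbf E[Z_t].$$
The limit is increasing.

An *$e$-policy* serves some mature job whenever one is present. Otherwise it serves the job that will mature first.

**Lemma 2.1.**

1. *Under any policy, the mature work present at time $t$ is at least $Z_t$.*
2. *Under an $e$-policy it equals $Z_t=A_t(T_t^*)-T_t^*$, for some $T_t^*$ such that every mature job present arrived in $[t-T_t^*,t]$.*
3. *Under an $e$-policy, the work present at time $t$ that matures by $t+\Theta$ has mean at most $\Phi((e-\Theta)^+)$.*
4. *$\Phi(e')\le\Phi(e)+\sum_{i:\,e_i'<e_i}\rho_i(e_i-e_i')$.*

*Proof.* Part 1 holds because at most $T$ work is done in time $T$.

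For part 2, let $t-T^*_t$ be the start of the current period during which some job that matures by $t$ is present. An $e$-policy serves only such jobs in this period, so the work left is $A_t(T_t^*)-T_t^*$. Part 3 is the same argument for jobs that mature by $t+\Theta$.

For part 4, lowering $e_i$ to $e_i'$ adds to $A_t(T)$ at most the work of class $i$ arrivals with ages in $[e_i',e_i)$. ∎

Let $\alpha_i(v)=\inf\{t:g_i(t)>v\}$. Writing $g_i=\int_0^\infty\mathbb 1\{g_i>v\}\,dv$ and using part 1 gives
$$\int_0^\infty\Phi(\alpha(v))\,dv\le \mathrm{OPT}. \tag{2}$$
By (1), for every power of two $K\ge1$,
$$\alpha_i(v/K^p)\le\alpha_i(v)/K. \tag{3}$$

### 2.3 Shadowing a simulated queue

We will copy jobs into simulated queues, each job at a prescribed age. The size of a copy is the remaining size of its original. If the original has already left, the copy gets a fresh exponential size.

A policy *shadows* the simulation if, whenever the simulated server works on a copy whose original is present, the real server works on that original.

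**Lemma 2.2.** *Given all arrival times and the coins used for scheduling decisions, the sizes of the copies are independent exponentials with the rates of their classes. As long as a policy has shadowed the simulation from its start, it has the information needed to run the simulation, and no original has more remaining work than its copy.*

*Proof.* Take the copies in time order. When a job is copied, its remaining size is exponential and independent of the history and of the other remaining sizes. Those quantities and the earlier fresh draws determine the sizes of all earlier copies. This proves the first claim.

Under shadowing, an unfinished original has received at least as much service since copying as its copy. Hence the copy cannot finish first. Once the original finishes, the copy's size is known. ∎

In particular, shadowing turns any policy into a work-conserving one without increasing any job's remaining work.

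## 3 Translation to Bounded Costs

This section derives Theorem 1 from the following result, which is proved in Section 4. Define
$$\Psi(e)=\sum_{j\ge0}2^{-j(p+1)}\,\Phi(e/2^j).$$

**Theorem 2 (Bounded densities).** *Let $\rho<1$, let the $e_i$ be finite, and let $f_i:[0,\infty)\to[0,1]$ be non-decreasing. Let $f^e_i(t)$ equal $0$ for $t<e_i$ and $f_i(t-e_i)$ otherwise. Using $C(\eta,p)\,\mathrm{poly}(k)$ operations, one can compute an $e$-policy $\pi$ and a number $V$ with*
$$\mathrm{Cost}(\pi,f^e)\le V+O(\eta\Psi(e)),\qquad V\le(1+O(\eta))\,\mathrm{OPT}(f)+O(\eta\Psi(e)).$$
*The schedule of $\pi$ is piecewise constant and takes $C(\eta,p)\,\mathrm{poly}(k)$ operations per job on average.*

Corollary 1 is the case $e=0$, $p=1$, $f=g/G$. There $\Psi(0)\le2\mathbf E[W]$ and $\mathrm{OPT}(f)\le\mathbf E[W]$.

### 3.1 Bands

Let $n=\varepsilon^{-p-1}$ and $R=\varepsilon^{-pn}$. For a *shift* $j\in\{0,\dots,n-1\}$, put
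$$v_b=v_*\varepsilon^{pj}R^b,\qquad e_i^b=\varepsilon\,\alpha_i(v_b),\qquad b=0,\dots,\bar b.$$
We choose $v_*$ and $\bar b$ in Section 3.2. For $b<\bar b$, define
$$g_i^b(t)=\begin{cases}(g_i(t)-v_b)^+,& t<e_i^{b+1},\\ v_{b+1}-v_b,& t\ge e_i^{b+1}.\end{cases}$$
Also let $g_i^{\bar b}=(g_i-v_{\bar b})^+$. These functions are non-decreasing, and $g\le v_0+\sum_bg^b$. By (3), $e_i^{b+1}\ge\alpha_i(v_b)$, so $g_i^b$ vanishes before age $\alpha_i(v_b)$.

Let $Q_b$ be a queue that class $i$ jobs join at age $e_i^b$, in a Poisson stream of rate $\lambda_i$. Classes with $e_i^b=\infty$ are omitted.

For $b<\bar b$, we apply Theorem 2 to $Q_b$. A job matures $e_i^b$ time units after joining, and the densities are
$$f_i^b(t)=g_i^b(t+2e_i^b),$$
divided by $v_{b+1}$. After scaling back, this gives a policy $\pi_b$ for the cost $g^b$ and a number $V_b$. The error terms are $O(\eta v_{b+1}\Psi(e^b))$. For the last band, let $\pi_{\bar b}$ be FCFS.

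**Lemma 3.1 (The bands can share the server).** *There is a policy for the original queue with cost at most*
$$v_0\mathbf E[W]+\sum_b\mathrm{Cost}(\pi_b,g^b).$$

*Proof.* By downward induction we build a work-conserving policy $\Pi_b$ for $Q_b$. Its cost for $\sum_{b'\ge b}g^{b'}$ will be at most $\sum_{b'\ge b}\mathrm{Cost}(\pi_{b'},g^{b'})$. Start with $\Pi_{\bar b}=\pi_{\bar b}$.

Call a job of $Q_b$ *promoted* from age $e_i^{b+1}$ on. At that age it is copied into a simulation of $Q_{b+1}$ under $\Pi_{b+1}$. Dummy arrivals fill the initial gap in each stream.

The policy $\Pi_b$ gives priority to promoted jobs and shadows this simulation. Only promoted jobs are charged by the bands above $b$, so Lemma 2.2 bounds the cost of those bands.

Now consider the schedule that $\pi_b$ would produce on the input of $Q_b$. When no promoted job is present, $\Pi_b$ performs the earliest piece of service in that schedule that it has not yet performed. It can identify this piece, because it has performed all earlier pieces and so knows everything that $\pi_b$ knew.

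The piece never lies in the future. Indeed, if by time $t$ the policy $\Pi_b$ has done everything that $\pi_b$ has done, then work conservation forces their states to coincide.

Hence every unpromoted job has at least as much remaining work under $\Pi_b$ as under $\pi_b$. The total work is the same, and promoted jobs have the largest possible value of $g^b$. So the $g^b$-cost of $\Pi_b$ is at most that of $\pi_b$ at every moment.

Finally, the original queue copies its jobs into $Q_0$ and shadows $\Pi_0$, using FCFS when it is free to choose. The constant density $v_0$ costs $v_0\mathbf E[W]$. ∎

**Lemma 3.2.** *For every shift, $\sum_bv_b\Psi(e^b)\le4\varepsilon^{-p}\,\mathrm{OPT}$. For at least one shift,*
$$\sum_{b<\bar b}\mathrm{OPT}(f^b)\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

*Proof.* Let $K$ be a power of two and $\gamma=(\varepsilon/K)^p$. By (3), $\Phi(e^b/K)\le\Phi(\alpha(v))$ for all $v\le\gamma v_b$. The intervals $(\gamma v_b/2,\gamma v_b]$ are disjoint, so (2) gives
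$$\sum_bv_b\Phi(e^b/K)\le2(K/\varepsilon)^p\,\mathrm{OPT}.$$
Multiplying by $K^{-p-1}$ and summing over $K$ proves the first claim.

For the second claim, compare $g_i^b$ with the slice $\min\{(g_i-v_b)^+,v_{b+1}-v_b\}$. The slices sum to at most $g_i$. By (3), apart from the single age $e_i^{b+1}$, the function $g_i^b$ exceeds its slice only where
$$\varepsilon^pv_{b+1}<g_i(t)\le v_{b+1}.$$
The excess is then at most $\varepsilon^{-p}g_i(t)$. These ranges are disjoint over all bands and shifts. Hence the average of $\sum_{b<\bar b}g_i^b$ over the $n$ shifts is at most $(1+\varepsilon)g_i$ almost everywhere.

Let $\theta=1/(1-2\varepsilon)\le2$. Since $g_i^b$ vanishes before $\alpha_i(v_b)$, we have $f_i^b(t)\le g_i^b(\theta t)$. By superadditivity, the average of $\sum_b\mathrm{OPT}(f^b)$ over the shifts is at most $(1+\varepsilon)\,\mathrm{OPT}(g(\theta\,\cdot))$.

It remains to remove $\theta$. By (1), $Tc_i(2T)\le2\cdot4^p\int_0^Tc_i$. Therefore
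$$\int_0^Tc_i(\theta t)\,dt\le\int_0^Tc_i+(\theta-1)Tc_i(2T)\le(1+O(\varepsilon))\int_0^Tc_i .$$
Applying this to each job gives $\mathrm{OPT}(g(\theta\,\cdot))\le(1+O(\varepsilon))\,\mathrm{OPT}$. ∎

### 3.2 Proof of Theorem 1

We first deal with the two ends of the range. A job stays at least as long as its own size, so (1) gives $\mathrm{OPT}\ge D^{-O(1)}$. Also $\mathbf E[W]\le D^2$. Thus some $v_*=\varepsilon D^{-O(1)}$ makes $v_0\mathbf E[W]\le\varepsilon\,\mathrm{OPT}$.

A job that has spent time $t$ in $Q_{\bar b}$ is charged only if $t\ge e_i^{\bar b}$. Its density is then at most $g_i(2t)^2/v_{\bar b}$. Each fixed moment of the FCFS response time is at most $D^{O(1)}$, so the last band costs at most $D^{O(1)}/v_{\bar b}$. This is below $\varepsilon\,\mathrm{OPT}$ for some $\bar b=O(\log D)$.

Take $\eta=\varepsilon^{p+1}/R$. By Lemma 3.2, the error terms from Theorem 2 sum to $O(\varepsilon)\,\mathrm{OPT}$. Choose the shift with the smallest $V=\sum_{b<\bar b}V_b$, and let $\Pi$ be the policy of Lemma 3.1. Then
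$$\mathrm{OPT}\le\mathrm{Cost}(\Pi,g)\le V+O(\varepsilon)\,\mathrm{OPT}\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

We have used Theorem 2 at most $n\bar b$ times. When the policy runs, each job has at most one copy in each $Q_b$, and each event in a band causes $O(1)$ further operations in each lower band. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Translation to Finite Windows

This section derives Theorem 2 from a finite-horizon result, which is proved in Section 5.

A *window problem* is a queue on $[0,\Theta]$ that starts empty, has load at most 1, and has non-decreasing densities in $[0,1]$. It may contain one extra job, with exponential size of mean $m_0$, that arrives at a known time. Let $F$ be the infimum of its expected total cost.

**Theorem 3 (Window problems).** *Suppose that $x\ge m_0$ and $x^2\ge2\Theta\sum_i\lambda_im_i^2$. Using $C(\zeta)\,\mathrm{poly}(k)$ operations, one can compute $F$ to within $O(\zeta x\Theta)$, and a policy of expected cost $F+O(\zeta x\Theta)$. On an input with $J$ jobs, the policy has a piecewise constant schedule and takes $C(\zeta)(J+1)$ operations.*

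The difficulty is the choice of $\Theta$. Short windows lose too much at their boundaries, while long windows make the error $\zeta x\Theta$ too large.

### 4.1 The natural scale

Fix $e$, and write $\Psi=\Psi(e)$ and $r=p+2$. We use the following notation.

| Notation | Meaning |
|---|---|
| $\kappa(T)=1-\sum_{e_i\le T}\rho_i$ | capacity left by the classes that mature within $T$ |
| $\sigma^2(T)=2\sum_{e_i\le T}\lambda_im_i^2$ | variance rate of those classes |
| $w(T)=\sigma^2(T)/(2\kappa(T))$ | their mean workload when served alone |
| $y(T)=\kappa(T)T+\sum_{e_i\le T}\rho_ie_i$ | mean slack, $T-\mathbf E[A_t(T)]$ |

The function $y$ is concave and strictly increasing, with $y(0)=0$. The variance of $A_t(T)$ is at most
$$\sigma^2(T)T\le2y(T)w(T). \tag{4}$$
Lemma 2.1(4) gives
$$w(T)\le\Phi(e/K)+y(T)/K\qquad(K\ge1), \tag{5}$$
$$\Phi((e-T)^+)\le\Phi(e/K)+2y(T)/K\qquad(K\ge2). \tag{6}$$
For (5), take $e'_i=0$ if $e_i\le T$ and $e_i'=\infty$ otherwise. For (6), only classes with $e_i\le2T$ contribute to the sum, and $y(2T)\le2y(T)$.

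Define
$$\psi_i=\max_{T\ge e_i}\ \rho_iT\min\Big\{1,\frac{m_i}{y(T)}\Big\}^r,\qquad \psi=\max_{T\ge0}\ w(T)\min\Big\{1,\frac{w(T)}{y(T)}\Big\}^r+\sum_i\psi_i .$$
Each minimum is read as 1 when $y(T)=0$. Since $y$ is piecewise linear and $w$ is piecewise constant, computing $\psi$ takes $\mathrm{poly}(k)$ operations.

The definition of $\psi$ and (4) imply
$$\sigma^2(T)T\le2y(T)^2\big(\psi/y(T)\big)^{1/(r+1)}\qquad\text{whenever }y(T)\ge\psi. \tag{7}$$

**Lemma 4.1.** $\psi=O(\Psi)$.

*Proof.* See Appendix A. ∎

### 4.2 Regular and giant windows

Put
$$K=\eta^{-r-2},\qquad h=K^{p+2}\psi,\qquad \tau=y^{-1}(h),\qquad \Theta_i=y^{-1}(m_i/\eta).$$
Call class $i$ *giant* if $m_i>\eta h$ and $e_i\le\Theta_i$. A giant class has $\Theta_i>\tau$ and $\rho_i\Theta_i\eta^r\le\psi_i$. Therefore
$$\sum_{\text{giant}}\rho_i\Theta_i\le\eta^{-r}\psi,\qquad \delta:=\sum_{\text{giant}}\lambda_i\Theta_i\le\eta K^{-p-1}. \tag{8}$$

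There are two kinds of window.

- *Regular windows* have length $\Theta_0=\tau/\eta$. They tile the time axis with a uniformly random offset. Their *rivals* are all giant windows.
- Each job of a giant class $i$ opens a *giant window* of length $\Theta_i$ when it arrives. Its rivals are the other giant windows whose class has mean size at least $m_i$.

A given window of length $\Theta$ meets a rival with probability at most
$$\sum_{j\text{ rival}}\lambda_j(\Theta_j+\Theta)\le2\delta/\eta\le\eta. \tag{9}$$

The *members* of a window of length $\Theta$ are the jobs that mature during it and whose class has $e_j\le\Theta$ and opens no rival windows. The job that opens a giant window is also a member of it.

If we regard maturity times as arrival times, the members form a window problem with densities $f$. Let $F_0$ be its value for a regular window and $F_i$ its value for a class $i$ giant window. Define
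$$V^*=F_0/\Theta_0+\sum_{\text{giant}}\lambda_iF_i .$$

By (7), Theorem 3 applies to each window with $x=2y(\Theta)$. Take $\zeta=\eta^2K^{-p-2}$. Using $y(\Theta_0)\le h/\eta$ and (8), the errors per unit time total
$$O\big(\zeta h/\eta+\zeta\eta^{-r-1}\psi\big)=O(\eta\psi). \tag{10}$$
Let $V$ be the resulting estimate of $V^*$.

The next lemma says that, outside giant windows, the distant past hardly matters.

**Lemma 4.2.** *Under an $e$-policy, for every $t$,*
$$\mathbf E\big[Z_t;\ T_t^*>\tau\text{ and no giant window is open at }t\big]=O(\eta\psi).$$

*Proof.* See Appendix B. ∎

### 4.3 Proof of Theorem 2

**The bound on $V$.** Take any policy for the queue that defines $\mathrm{OPT}(f)$. Regard the arrival times in that queue as maturity times, and lay out windows as above.

Windows that meet no rival are pairwise disjoint. Whether a window meets a rival depends only on non-members. Condition on everything except the members' sizes and the arrival times of the Poisson members. The policy then acts on the members as a policy for the window problem, possibly idling. It therefore pays at least $F_0$ or $F_i$ for them during the window.

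By (9), $\mathrm{OPT}(f)\ge(1-\eta)V^*$. Together with (10) and Lemma 4.1, this gives the second inequality of Theorem 2.

**The policy.** An open window is *in control* if it has not met a rival since it opened. At most one window is in control at a time.

Members are copied into the window's simulation when they mature. Our $e$-policy shadows the policy of Theorem 3 for the window in control. When this leaves a choice among mature jobs, it uses FCFS.

A simulation need only be run while its window is in control, and it can be brought up to date when its first member matures. This gives the operation count.

For the analysis, imagine every window's simulation run to its end. By Lemma 2.2 and (10), the simulated costs total $V+O(\eta\psi)$ per unit time. It remains to bound the real cost at time $t$ that the simulations do not cover. This is never more than $Z_t$.

**Case 1: no giant window is open.** Suppose that the regular window is in control, that it opened more than $\tau$ ago, and that $T_t^*\le\tau$. By Lemma 2.1(2), every mature job present is then a member, so all cost is covered. There are three exceptions.

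- We may have $T_t^*>\tau$. By Lemma 4.2, this contributes $O(\eta\psi)$.
- The regular window may have opened at most $\tau$ ago. This has probability $\eta$ and is independent of $Z_t$, so it contributes at most $\eta\Phi(e)$.
- We may have $T_t^*\le\tau$ while the regular window has met a rival. No giant job arrived in the last $\tau$ time units, since its window would still be open. Thus $Z_t$ is at most the same supremum computed without the giant classes. That supremum is independent of the giant arrivals and the offset, so by (9) the contribution is at most $\eta\Phi(e)$.

**Case 2: some giant window is open.** Among the open giant windows with the largest mean size, take the latest. Let it be opened at time $t_0$ by a class $i$ job of size $S$. No rival has opened since $t_0$, because that rival would still be open.

Let $U$ be the work present just before $t_0$ that matures by $t_0+\Theta_i$. By Lemma 2.1(3) and (6),
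$$\mathbf E[U]\le\Phi(e/K)+2m_i/(\eta K).$$

If no rival was open at $t_0$, then the window is in control. Every mature non-member arrived before $t_0$, so the uncovered cost is at most $U$.

If a rival was open at $t_0$, we use $Z_t\le U+S+Z'_t$, where $Z_t'$ is the supremum computed from the arrivals after $t_0$. This event has probability at most $\delta$ and is independent of $S$ and $Z_t'$.

Summing over all giant windows, Case 2 contributes at most
$$\sum_{\text{giant}}\lambda_i\Theta_i\Big[\Phi(e/K)+\frac{2m_i}{\eta K}+\delta\big(m_i+\Phi(e)\big)\Big]$$
per unit time. This is $O(\eta\Psi)$, by (8), Lemma 4.1 and $\Phi(e/K)\le K^{p+1}\Psi$.

Since $\Phi(e)\le\Psi$, Case 1 also contributes $O(\eta\Psi)$. ∎

## 5 Solving a Window

We now prove Theorem 3. A window may contain arbitrarily many jobs, and we replace it by a one-player game whose size depends only on $\zeta$.

### 5.1 Normalization

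Measure time in units of $\Theta$ and work in units of $x$. The horizon is then $[0,1]$, the server has some speed $s$, and
$$\sum_i\rho_i\le s,\qquad 2\sum_i\lambda_im_i^2\le1,\qquad m_0\le1.$$
We may make errors of $O(\zeta)$.

Let $W^*$ be the largest workload under a work-conserving policy. Doob's inequality gives $\mathbf E[(W^*)^2]=O(1)$. The realized cost of such a policy is at most $W^*$. Hence an event of probability $O(\zeta^2)$ contributes $O(\zeta)$ to its cost. Capping its realized cost at $1/\zeta$ also changes the mean by $O(\zeta)$.

Suppose that $s-\sum_i\rho_i\ge1/\zeta$. The Poisson jobs alone then have mean workload at most $\zeta/2$. An extra job of size $S$ adds at most $S$ to the workload, during a busy period of mean length $O(\zeta(S+1))$. So FCFS costs $O(\zeta)$ and we are done. From now on, assume $s-\sum_i\rho_i<1/\zeta$.

Round the densities down to multiples of $1/L$, where $L=1/\zeta$. Class $i$ now has *deadlines* $a_i^1\le\dots\le a_i^L$ in $[0,\infty]$. The cost rate is the average over $\ell$ of the work that is past its $\ell$th deadline. We call that work *$\ell$-overdue*.

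### 5.2 Pool classes and tracked classes

Work in classes with short deadlines can be rearranged almost at once, so it can be treated as a single pool. The next lemma shows that the other classes bring a bounded amount of work, even when $s$ is huge.

**Lemma 5.1.** *One can split the classes into pool and tracked classes, and find an integer $\Gamma\in[1/\zeta,C(\zeta)]$, with the following properties. Put $d=\Gamma^{-4}$ and $\beta_\ell=\sum_{\rm pool}\rho_i\min\{a_i^\ell,d\}$.*

1. *$\sum_{\rm tracked}\rho_i\le\Gamma$.*
2. *Either there are no pool classes, or $s\ge\Gamma^6$.*
3. *For each $\ell$, either $\beta_\ell\ge1/(2\zeta)$, or else all pool classes have $a_i^\ell\le\zeta^2$ and $\sum_{\rm pool}\rho_ia_i^\ell\le\beta_\ell+\zeta$.*

*Proof.* Let $B_\ell(u)=\sum_i\rho_i\min\{a_i^\ell,u\}$. Define $d_0=\zeta^2$, $\Gamma_j=1/(\zeta d_j)$ and $d_{j+1}=\Gamma_j^{-4}$.

The quantity $\sum_\ell\min\{B_\ell(d_j),1/\zeta\}$ lies in $[0,\zeta^{-2}]$ and is non-increasing in $j$. So for some $j\le\zeta^{-3}$, it drops by at most $\zeta$ from $j$ to $j+1$. Fix this $j$.

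If $s<\Gamma_j^6$, track every class and take $\Gamma=\Gamma_j^6$.

Otherwise take $\Gamma=\Gamma_j$, so that $d=d_{j+1}$. Call $\ell$ *saturated* if $B_\ell(d_j)\ge1/\zeta$. Track the classes with $a_i^\ell\ge d_j$ at the largest unsaturated $\ell$, and track none if every $\ell$ is saturated. The tracked load is at most $1/(\zeta d_j)=\Gamma$.

If $\ell$ is saturated, then $\beta_\ell\ge1/\zeta-\zeta-\Gamma d\ge1/(2\zeta)$. If it is not, then all pool classes have $a_i^\ell<d_j$, and
$$\sum_{\rm pool}\rho_ia_i^\ell-\beta_\ell\le B_\ell(d_j)-B_\ell(d)\le\zeta.\qquad∎$$

### 5.3 The game

Divide $[0,1]$ into $N=\Gamma^3$ slots of length $\Delta=1/N$. Label each tracked job by its deadlines, capped at 1 and rounded down to multiples of $\Delta$. There are at most $n_1=N(N+1)^L$ pairs of a slot and a label. Put $\theta=\zeta^2/(\Gamma n_1)$.

We group the tracked jobs into *items*.

- Tracked jobs with $m_i\le\theta$ that share a label and an arrival slot form one item, called a *bundle*. The variances of the bundle sizes sum to at most $2\theta\Gamma$. Their standard deviations therefore sum to at most $\sqrt{2n_1\theta\Gamma}=O(\zeta)$.
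- Every other tracked job is an item by itself, and so is the extra job. The expected number of these items is at most $\Gamma/\theta+1$.

Delete the tracked classes with $m_i>1/\zeta$. Such a job arrives with probability at most $\zeta^2$. Round the tracked means in $(\theta,1/\zeta]$ down to a fine finite grid in $[\theta,1/\zeta]$, and add the rounded mean to the label.

A grid of size $C(\zeta)$ changes the law of the input by $O(\zeta^2)$ in total variation. By Section 5.1, this changes the cost of every work-conserving policy by $O(\zeta)$. We work with the modified law, and fall back to FCFS if a deleted job appears.

Choose a *quantum* $q=\zeta/(N+n_1+\Gamma/\theta+1)$. The *length* of a single job is its size rounded up to a multiple of $q$. The length of a bundle is its *expected* size rounded up in the same way. Let $\Sigma$ be the total length, and let
$$\mathcal E=Nq+\sum_{\rm items}\big(q+|\text{length}-\text{size}|\big).$$
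Then $\mathbf E[\Sigma]=O(\Gamma)$ and $\mathbf E[\mathcal E]=O(\zeta)$.

Let $X(t)$ be the pool work that arrives by time $t$, minus $st$. Its drift lies in $[-2\Gamma,0]$, and its variance rate is at most 1. Let $\xi_n$ be its increment over slot $n$, randomly rounded without bias to an adjacent multiple of $q$.

The game has $N$ stages and starts from $u_0=0$. Stage $n$ goes as follows.

- **Observation.** The player sees $\xi_n$ and the labels of the items from slot $n$.
- **Action.** The player *releases* quanta from the items seen so far, one at a time. After each release, the player learns whether the item is exhausted. Let $z_n$ be the total length released.
- **Transition.** $u_n=(u_{n-1}+\xi_n+z_n)^+$.
- **Cost.** The stage costs $\frac{\Delta}{L}\sum_\ell\big[(u_n-\beta_\ell)^++H_{n\ell}\big]$. Here $H_{n\ell}$ is the unreleased length of the items that are $\ell$-overdue according to their slot and label.

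The total cost is capped at $1/\zeta$. Let $F_{\rm game}$ be its smallest expectation.

The game and the queue disagree about when an item becomes overdue by $O(\Delta)$ time. Such timing errors cost $O(\Delta\Gamma)=O(\zeta)$ in expectation. We use this in both of the following lemmas.

**Lemma 5.2.** $F_{\rm game}\le F+O(\zeta)$.

*Proof.* Let $\pi$ be a work-conserving policy. At stage $n$, the player simulates slot $n$ of $\pi$ and stays one quantum ahead on every item. That is, the player releases an item's first quantum on arrival, and releases the next one, if any, when $\pi$ completes the previous one.

The simulation needs details that the game hides: arrival times, exact classes, the jobs in the pool and in bundles, and the completion point within a last quantum. Given the observations, these details are independent of the unreleased lengths and of later stages. The player can therefore sample them, and the strategy is legal.

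At the end of each slot, the cumulative release differs from the cumulative tracked service by at most $\mathcal E$. Also, the unreleased length of an item exceeds its remaining work by at most its term in $\mathcal E$. Thus the terms $H_{n\ell}$ cost at most the tracked cost of $\pi$, plus $O(\zeta)$.

Let $U(t)$ be the pool work under $\pi$. For $n'\le n$, the value $U(n\Delta)$ is at least $X(n\Delta)-X(n'\Delta)$ plus the tracked service between these two times. Hence
$$u_n=\max_{n'\le n}\sum_{n'<j\le n}(\xi_j+z_j)\le U(n\Delta)+3\mathcal E .$$
For $t$ in slot $n$, work conservation gives
$$U(n\Delta)\le U(t)+\sup_{t'\text{ in slot }n}\big(X(n\Delta)-X(t')\big)+(\text{tracked service in slot }n).$$
Integrated over $t\in[0,1]$, the last two terms have mean $O(\sqrt\Delta+\Gamma\Delta)=O(\zeta)$.

It remains to compare $(U(t)-\beta_\ell)^+$ with the $\ell$-overdue pool work. If $\beta_\ell\ge1/(2\zeta)$, the former has mean $O(\zeta)$, because $U\le W^*$.

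Otherwise, consider the pool arrivals that have not reached their $\ell$th deadline. By Lemma 5.1(3), their total size has mean at most $\beta_\ell+\zeta$ and variance at most $\zeta^2$. All other pool work is $\ell$-overdue, so the error is again $O(\zeta)$. ∎

**Lemma 5.3.** *A game strategy with expected cost $F'$ yields a policy with expected cost at most $F'+O(\zeta)$.*

*Proof.* We describe a policy that may idle, and then make it work-conserving by shadowing.

*The policy.* The releases of stage $n$ fall *due* at time $(n+1)\Delta$. Due quanta have top priority and are executed in the order given by the strategy. Each one occupies the server for time $q/s$, during which the item is served if it has work left. Executing a quantum reveals what the strategy needs for its next move.

When nothing is due, the server turns to the pool. Pool jobs older than $d$ go first, in FCFS order. The others are ranked by how many of the truncated deadlines $\min\{a_i^\ell,d\}$ they have passed.

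Let $u(t)$ be the pool work plus the due length not yet executed.

*The policy has the information it needs.* Suppose first that $\xi_n$ is supplied at time $(n+1)\Delta$. Then $\mathbf E[\sup u]=O(\Gamma)$, and every pool job leaves by age $d+(\sup u+\Sigma)/s$. By Lemma 5.1(2), the probability that some pool job is still present at age $\Delta$ is $O(\Gamma/(s\Delta))=O(\zeta^2)$.

Outside this event, the sizes of the pool jobs from slot $n$ are known in time to compute $\xi_n$. On this event, switch to FCFS when the information is first missing. By Section 5.1, we may analyze the policy as if $\xi_n$ were supplied.

*The backlog follows the game.* Let
$$\omega=\max_n\sup_{0\le t\le2\Delta}\big(X(n\Delta)-X(n\Delta+t)\big).$$
The centered process $M(t)=X(t)-\mathbf E[X(t)]$ has no negative jumps, so $\mathbf E[e^{-\gamma M(t)}]\le e^{\gamma^2t/2}$ for $\gamma\ge0$. The exponential maximal inequality and a union bound give
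$$\mathbf E[\omega]=O\big(\Gamma\Delta+\sqrt{\Delta\log N}\big)=O(\zeta).$$

Let $n$ be the last stage that is due by time $t$, with $n=0$ if there is none. The backlog $u(t)$ is the supremum over $t'\le t$ of $X(t)-X(t')$ plus the length falling due in $[t',t]$. That length comes from stages $n'+1,\dots,n$, where $0\le t'-n'\Delta\le2\Delta$. Therefore
$$u(t)\le u_n+Nq+\omega+\big(X(t)-X(n\Delta)\big)^+. \tag{11}$$
The last three terms have mean $O(\zeta)$.

*The pool is well arranged.* Let $P_\ell(t)$ be the due length not yet executed, plus the pool work past its truncated $\ell$th deadline. This work has priority over the rest of the pool. There are two cases.

- Suppose that $P_\ell>0$ throughout $[t-d,t]$. Then no pool job short of that deadline has been served. The total size of these jobs has mean $\beta_\ell$ and variance at most $d$. So $P_\ell(t)\le(u(t)-\beta_\ell)^+$, up to an error of mean at most $\sqrt d$.
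- Otherwise, $P_\ell$ was zero within the last $d$ time units. Pool work passes the truncated deadline in compound Poisson streams of total rate at most $s$. So $P_\ell(t)$ is at most the length falling due in $[t-d,t]$, plus a fluctuation of mean $O(\sqrt d)$. The first term integrates over $t$ to at most $d\Sigma$.

Both errors are $O(\zeta)$ after integrating over $t$ and taking expectations.

Apart from timing errors, the $\ell$-overdue work at time $t$ is at most $P_\ell(t)+H_{n\ell}+\mathcal E$. With (11), the realized cost is thus at most the uncapped game cost plus a non-negative error of mean $O(\zeta)$. After shadowing it is also at most $W^*$, so the cap loses only $O(\zeta)$. ∎

### 5.4 Proof of Theorem 3

Except with probability $\zeta^2$, the number of items, their lengths and all $|\xi_n|$ are bounded by a constant depending only on $\zeta$. This leaves $C(\zeta)$ possible inputs to the game, and we can compute their probabilities.

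The counts of single jobs are Poisson, and their lengths are geometric. Each probability $\mathbf P(\xi_n=jq)$ is the expectation of a tent function of $X(\Delta)$. The tent has an integrable Fourier transform. The characteristic function of $X(\Delta)$ is explicit, takes $O(k)$ operations to evaluate, and is Lipschitz because $\mathbf E|X(\Delta)|=O(1)$. Numerical Fourier inversion therefore gives the input law to within $O(\zeta^2)$ in total variation.

The game cost is at most $1/\zeta$. So exhaustive search over the deterministic strategies finds $F_{\rm game}$ and an optimal strategy to within $O(\zeta)$. On observations outside the finite list, the strategy stops releasing.

Lemmas 5.2 and 5.3 now give the required value and policy. The policy executes $C(\zeta)$ quanta and changes the rank of each pool job at most $L+1$ times. ∎

## 6 Discussion on Optimality

The proof shows where the generalized $c\mu$ rule belongs in a near-optimal policy. The pool in Lemma 5.3 is served by that rule, with rounded and truncated deadlines. In heavy traffic the pool can contain almost all of the jobs. Planning is needed only for the tracked work, which has bounded mean in each window. This is why the load has so little effect on the running time.

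The result has three limitations.

- The constant $C(\varepsilon,p)$ is an iterated exponential. Theorem 1 shows that the problem is tractable in principle, but it does not replace the index of [12] in practice.
- The policy uses memory and randomization. We make no claim that an index policy comes within $1+\varepsilon$ of $\mathrm{OPT}$.
- Condition (1) is essential to our argument, because it lets lower cost levels pay for the errors in Lemma 3.2. For costs that are zero until a deadline, we have only the additive bound of Corollary 1.

## 7 Conclusion

For the preemptive multi-class M/M/1 queue with non-decreasing holding costs satisfying (1), the infinite-dimensional state space does not prevent polynomial-time approximation. At any load, a policy built from $O(k\log D)$ tables of size $C(\varepsilon,p)$ comes within $1+\varepsilon$ of the best possible policy. The same computation estimates $\mathrm{OPT}$, which is the benchmark needed for the question raised in [7].

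It remains open whether the dependence on $1/\varepsilon$ can be made polynomial. It also remains to extend the scheme to general job size distributions, for which Lemma 2.2 fails.

## Appendix A: Proof of Lemma 4.1

**The first term of $\psi$.** Fix $T$ with $w(T)>0$. Let $K\ge1$ be the least power of two with $K\ge2y(T)/w(T)$. Then (5) gives $w(T)\le2\Phi(e/K)$, and $\min\{1,w(T)/y(T)\}\le4/K$. The term is therefore $O(K^{-r}\Phi(e/K))=O(\Psi)$.

**An auxiliary inequality.** Let $T_i=y^{-1}(m_i/10)$. We claim that
$$\sum_i\rho_i(T_i-e_i)^+\le3\Phi(e). \tag{12}$$
Only classes with $e_i<T_i$ matter. We split them in two.

First take those with $m_i\le10\Phi(e)$. They have $T_i\le\bar T:=y^{-1}(\Phi(e))$. Since $\kappa(T_i)T_i\le m_i/10$, we get $\rho_iT_i\le\lambda_im_i^2/(10\kappa(\bar T))$. By (5) with $K=1$, these classes contribute at most $w(\bar T)/10\le\Phi(e)/5$.

Now take a class with $m_i>10\Phi(e)$. Use the $e$-policy that serves mature jobs in order of latest arrival first, and tag a class $i$ job. Let $A'(T)$ be the work that arrives after it and matures by the time it has age $T$.

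Whenever the tagged job is served at age $T$, all of this work is complete. So its service by age $T_i$ is at most
$$\sup_{T\le T_i}\big(T-A'(T)\big).$$
The process $T-A'(T)$ equals $y(T)$ plus a martingale. By (4) and (5), the variance of the martingale at $T_i$ is at most $4y(T_i)^2$. Doob's inequality then bounds the mean of the supremum by $5y(T_i)=m_i/2$.

Thus the tagged job has mean remaining work at least $m_i/2$ at every age in $[e_i,T_i]$. Integrating over the Poisson arrivals and using Lemma 2.1(2), these classes satisfy
$$\sum_i\rho_i(T_i-e_i)/2\le\Phi(e).$$
This proves (12).

**The sum of the $\psi_i$.** Replacing $e$ by $e/K$ replaces $y(T)$ by $y(KT)/K$. Hence (12) gives
$$\sum_i\rho_i\big(y^{-1}(Km_i/10)-e_i\big)^+\le3K\,\Phi(e/K).$$

Let $T\ge e_i$ attain the maximum in $\psi_i$. Assign to class $i$ the least power of two $K\ge1$ with $Km_i/10\ge2y(T)$. By concavity,
$$y^{-1}(Km_i/10)-e_i\ge2T-e_i\ge T.$$
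Also $\min\{1,m_i/y(T)\}\le40/K$. The classes assigned to $K$ therefore have
$$\sum_i\psi_i\le3\cdot40^rK^{-(p+1)}\,\Phi(e/K).$$
Summing over $K$ gives $O(\Psi)$. ∎

## Appendix B: Proof of Lemma 4.2

We use Kunita's inequality [4, Theorem 4.4.23]. If $M$ is a compensated Poisson integral on $[0,T]$ with a deterministic integrand, and $\nu\ge2$, then
$$\mathbf E\big[\sup|M|^\nu\big]\le C_\nu\Big(\mathrm{Var}(M(T))^{\nu/2}+\mathbf E\sum|\text{jumps}|^\nu\Big).$$

For $z\in\{2h,4h,\dots\}$, let $T_z=y^{-1}(z)$. Let $M_z(T)$ be the centered part of $A_t(T)$ that comes from classes with $m_i\le\eta z$. Let $M_z^*$ be the supremum of $|M_z|$ over $T\le\min\{t,T_z\}$.

Suppose that $T_{z/2}<T_t^*\le T_z$ and that no giant window is open. Then $A_t(T_t^*)$ contains no job with $m_i>\eta z$. Indeed, such a job would have $e_i\le\text{age}\le T_z<\Theta_i$, so it would be giant and its window would be open. Therefore
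$$Z_t\le(M_z^*-z/2)^+\le(M_z^*)^\nu(2/z)^{\nu-1}.$$

Take $\nu=4(r+1)$. By Kunita's inequality and (7), the right side has mean
$$O\Big(\frac{\psi^2}{z}+\sum_{i:\ e_i\le T_z,\ m_i\le\eta z}\rho_iT_z\Big(\frac{m_i}{z}\Big)^{\nu-1}\Big).$$
By the definition of $\psi_i$, each term of the sum is at most $\psi_im_i/z$. Summing over $z$ gives
$$O\Big(\psi^2/h+\eta\sum_i\psi_i\Big)=O(\eta\psi).\qquad∎$$
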